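# CONSTANT RANK AND THE DIFFERENCE-OF-CONVEX STRUCTURE OF THE VALUE FUNCTION FOR PARAMETRIC MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function of a parametric mathematical program with equilibrium constraints (MPEC) with $C^k$ data, near a parameter at which restricted inf-compactness holds. Suppose that the optimal solutions satisfy a piecewise relaxed constant rank condition and the no nonzero abnormal multiplier constraint qualification. We show that the value function is then the sum of a semiconcave function and a maximum of finitely many $C^k$ functions. Hence it is semismooth, and it is a difference of convex functions (DC) if $k\ge2$. No convexity, uniqueness, or second-order condition is needed. The two constraint qualifications are also necessary. For $C^2$ constraints whose right-hand sides are perturbed as well, they hold at a feasible point if and only if the value function is locally DC for every $C^2$ objective that makes this point the unique solution and satisfies restricted inf-compactness. For nonlinear programs the two conditions are relaxed constant rank and the Mangasarian–Fromovitz condition. Finally, for every finite $k$, and with enough decision variables, every sum of the above form occurs locally as the value function of such a program, whereas under the Mangasarian–Fromovitz condition alone every Lipschitz function occurs.

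**Key words.** parametric mathematical program with equilibrium constraints, value function, relaxed constant rank, difference of convex functions, semiconcavity, semismoothness

**AMS subject classifications.** 49J52, 90C26, 90C31, 90C33

## 1. Introduction

An optimal value often enters a larger model, such as a bilevel or two-stage program, and one then needs to know what kind of function it is. We consider this question for the program

$$
(\mathrm{MPEC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le0,\quad h(x,p)=0,\quad 0\le G(x,p)\perp H(x,p)\ge0,
$$

where $x\in\mathbb R^{n_1}$, $p\in\mathbb R^{n_2}$, and $f,g,h,G,H$ are $C^k$ maps, $1\le k<\infty$, with values in $\mathbb R,\mathbb R^{m_1},\mathbb R^{m_2},\mathbb R^m,\mathbb R^m$. The case $m=0$ is a nonlinear program (NLP). With $\mathcal X(p)$ the feasible set, write

$$
\mathcal V(p):=\inf\{f(x,p)\mid x\in\mathcal X(p)\},\qquad \mathcal O(p):=\{x\in\mathcal X(p)\mid f(x,p)=\mathcal V(p)\}.
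$$

For NLPs, the Mangasarian–Fromovitz constraint qualification (MFCQ) and a compactness assumption make $\mathcal V$ Lipschitzian, but not necessarily directionally differentiable; see [6]. Janin [9] obtained directional differentiability by adding a constant rank condition, and Minchenko and Stakhovski [13] studied the question under the weaker relaxed constant rank (RCR) regularity. Our starting point is the theorem of Guo, Lin, Ye, and Zhang [8, Theorem 3.11]. It gives directional differentiability for MPECs under the MPEC-RCR regularity, the MPEC no nonzero abnormal multiplier constraint qualification (MPEC-NNAMCQ), and restricted inf-compactness. Bai and Ye [1] later treated directional derivatives for set-constrained problems.

These results concern rays from a single parameter. Algorithms usually need a property that holds on a neighborhood, such as semismoothness or a representation as a difference of convex functions (DC). Such properties are known under assumptions of other kinds. The value function is semiconcave when the feasible set is fixed and compact [4, 17]. Under the MFCQ, constant rank, and a strong second-order condition, the local solution is piecewise smooth [15]. The DC property is known for a class of parametric quadratic programs [14], and the DC algorithms for bilevel programs in [20] assume a jointly convex lower level. For definable data satisfying the MFCQ, the multipliers generate a conservative field [3].

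In this paper we determine what the hypotheses of [8, Theorem 3.11] imply about $\mathcal V$. Under those hypotheses, with the rank condition slightly weakened, we prove that locally

$$
\mathcal V=u+|\varphi_1|+\dots+|\varphi_N|,\tag{1.1}
$$

where $u$ is semiconcave and the $\varphi_i$ are $C^k$ (Theorem 3.4). Hence $\mathcal V$ is semismooth, and it is DC if $k\ge2$. These two consequences remain true if the MPEC-NNAMCQ is replaced by continuity of $\mathcal V$ (Corollary 3.5).

We then prove two converses. The first concerns the hypotheses. For $C^2$ constraints whose right-hand sides are also perturbed, our two constraint qualifications are necessary and sufficient for the value function to be locally DC for all $C^2$ objectives that have the given point as unique solution and satisfy restricted inf-compactness (Theorem 4.3). The second concerns the conclusion. Every function of the form (1.1) is locally the value function of a program satisfying the hypotheses, while under the MFCQ alone every Lipschitz function is (Theorem 5.2). These realizations use a number of variables that grows with $k$. To our knowledge, the decomposition and both converses are new even for NLPs.

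Several ingredients are borrowed. Functional dependence among constant rank constraints and the elimination of equalities appear in [9, 10, 11]. We use Rockafellar's elementary vectors [16], in an argument related to the proximity theorems of linear programming [5]. The construction in section 5 follows the idea of Whitney's example [19]. For related representation results, see [21] on extrema of smooth families and [2] on bilevel programs.

## 2. Preliminaries

Norms are Euclidean unless indicated, $t^+:=\max(t,0)$, and $D_x$, $D_p$ denote partial Jacobians. The support of a vector is the set of indices of its nonzero components.

### 2.1. Semiconcave and DC functions

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. **When $k\ge2$, all moduli are required to be linear.** We write $o_k(v)$ for a quantity bounded in absolute value, for small $v$, by $\|v\|\omega(\|v\|)$, where the modulus does not depend on the other variables. First-order Taylor remainders of $C^k$ functions on compact sets are of this type.

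**DEFINITION 2.1.** A function $u$ is *semiconcave* near $p^*$ if there are a closed ball $P$ centered at $p^*$, a modulus $\omega$, and a bounded map $\xi:P\to\mathbb R^{n_2}$ such that

$$
u(q)\le u(p)+\xi(p)^T(q-p)+\|q-p\|\,\omega(\|q-p\|)\qquad\forall p,q\in P.
$$

Such functions are Lipschitzian near $p^*$. The class contains the $C^k$ functions and is closed under finite sums and minima. In particular it contains $-|\varphi|$ for $\varphi\in C^k$.

Put $\varpi(v):=\int_0^{2\|v\|}\omega(t)\,dt$. This is a $C^k$ function with $\varpi(v)\ge\|v\|\omega(\|v\|)$. If $\mathcal A$ is the closure of $\{(p,u(p),\xi(p))\mid p\in P\}$, then $\mathcal A$ is compact and

$$
u(q)=\min_{(\pi,t,\xi)\in\mathcal A}\{t+\xi^T(q-\pi)+\varpi(q-\pi)\}\qquad\forall q\in P.\tag{2.1}
$$

A function is *DC near $p^*$* if it is a difference of two finite convex functions on a ball around $p^*$. When $k\ge2$, a semiconcave function becomes concave after subtracting a multiple of $\|\cdot\|^2$, so every function of the form (1.1) is DC.

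A locally Lipschitz function $W$ is *semismooth* at $p$ if it is directionally differentiable at $p$ and

$$
\sup_{\xi\in\partial^cW(q)}|W(q)-W(p)-\xi^T(q-p)|=o(\|q-p\|),\tag{2.2}
$$

where $\partial^c$ is the Clarke subdifferential. The minimum of a jointly $C^1$ function over a fixed compact set is semismooth [12]. By (2.1), semiconcave functions are semismooth.

We call $W$ a *selection* of $u_1,\dots,u_N$ if $W(p)\in\{u_1(p),\dots,u_N(p)\}$ for each $p$.

**PROPOSITION 2.2.** *Near $p^*$, a continuous selection $W$ of finitely many semiconcave functions $u_j$ is Lipschitzian and semismooth. If $k\ge2$, it is DC.*

*Proof.* Call $j$ active at $p$ if $u_j(p)=W(p)$. By continuity, indices active at points close to $p$ are active at $p$. Hence the Dini derivatives of $W$ are bounded by the Lipschitz constants of the $u_j$, and $W$ is Lipschitzian.

The quotient $(W(p+tv)-W(p))/t$ is continuous in $t>0$. Its cluster values as $t\downarrow0$ lie in the finite set $\{u_j'(p;v)\}$, so it converges.

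Since $\nabla W=\nabla u_j$ almost everywhere on $\{W=u_j\}$, the set $\partial^cW(q)$ lies in the convex hull of the sets $\partial^cu_j(q)$ with $j$ active at $q$. Thus (2.2) passes from the $u_j$ to $W$.

Finally, a continuous selection of finitely many DC functions on an open convex set is DC [18, Lemma 4.8]. □

### 2.2. Constraint qualifications

Let $F$ collect the components of $-g$, of $h$, and of the pairs $(G_i,H_i)$, and set

$$
\Lambda:=\mathbb R_+^{m_1}\times\{0\}^{m_2}\times C^m,\qquad C:=\{(a,b)\mid0\le a\perp b\ge0\}.
$$

Then $\mathcal X(p)=\{x\mid F(x,p)\in\Lambda\}$, and all vectors in $\Lambda$ are nonnegative.

Given $x^*\in\mathcal X(p^*)$, let $I^*:=\{i\mid F_i(x^*,p^*)=0\}$. A set $I\subseteq I^*$ is *admissible* if it contains all indices of $h$ and at least one index of each complementarity pair. A nonnegative vector that vanishes on an admissible set belongs to $\Lambda$.

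**DEFINITION 2.3.** Let $x^*\in\mathcal X(p^*)$.

(i) The *piecewise RCR regularity* holds at $x^*$ if, for each admissible $I$, the family $\{\nabla_xF_i(x,p)\}_{i\in I}$ has constant rank near $(x^*,p^*)$.

(ii) The *MPEC-NNAMCQ* holds at $x^*$ if $\lambda=0$ is the only vector in the limiting normal cone $\mathcal N_\Lambda(F(x^*,p^*))$ with $D_xF(x^*,p^*)^T\lambda=0$.

(iii) The *MPEC-LICQ* holds at $x^*$ if $\{\nabla_xF_i(x^*,p^*)\}_{i\in I^*}$ is linearly independent.

The MPEC-RCR regularity of [8, Definition 3.2] implies (i); it also tests families that omit both members of a biactive pair. For NLPs, (i) is the RCR regularity and (ii) is the MFCQ. Condition (iii) implies the other two.

Recall that $\mathcal N_C(0,0)=\{(a,b)\mid a,b\le0\text{ or }ab=0\}$. Every vector supported on a minimal admissible set is therefore a limiting normal, so

$$
\text{under the MPEC-NNAMCQ, the gradients of each minimal admissible set are independent.}\tag{2.3}
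$$

**DEFINITION 2.4** (see [8, Definition 3.8]). *Restricted inf-compactness* holds around $p^*$ if $\mathcal V(p^*)$ is finite and there are a compact set $\Omega$ and $\epsilon_0>0$ such that $\mathcal O(p)\cap\Omega\ne\emptyset$ whenever $\|p-p^*\|<\epsilon_0$ and $\mathcal V(p)<\mathcal V(p^*)+\epsilon_0$.

**LEMMA 2.5** (see [7, Lemma 3.1]). *If the MPEC-NNAMCQ holds at $x^*$, there is $\kappa>0$ such that $\operatorname{dist}(x,\mathcal X(p))\le\kappa\operatorname{dist}(F(x,p),\Lambda)$ for all $(x,p)$ near $(x^*,p^*)$.*

**LEMMA 2.6.** *Let $\Phi=(\Phi_1,\Phi_2)$ be $C^k$. Suppose that, near $(x^*,p^*)$, the matrix $D_x\Phi_1$ has full row rank and $D_x\Phi$ has the same rank. Then $\Phi_2(x,p)=\Psi(\Phi_1(x,p),p)$ near $(x^*,p^*)$ for some $C^k$ map $\Psi$.*

*Proof.* Complete $s=\Phi_1(x,p)$ to local $C^k$ coordinates $(s,y,p)$. The rank assumption says that $D_y\Phi_2=0$ in these coordinates. □

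An *elementary vector* of a subspace is a nonzero vector of minimal support. A vector $c$ *conforms* to $\lambda$ if $c_i\ne0$ implies $c_i\lambda_i>0$.

**LEMMA 2.7** (see [16]). *Every vector of a subspace of $\mathbb R^r$ is a sum of elementary vectors of that subspace that conform to it.*

## 3. Decomposition of the value function

We first treat a penalized problem with inequality constraints and then reduce $(\mathrm{MPEC}_p)$ to finitely many such problems.

### 3.1. Penalized inequality systems

Let $\gamma=(\gamma_1,\dots,\gamma_r)$ be a $C^k$ function of $(y,p)$ near $(0,p^*)$, with $\gamma(0,p^*)=0$. Assume that every subfamily of $\{\nabla_y\gamma_i\}$ has constant rank near that point. Let $A:=D_y\gamma$, with rows $A_i$, and let

$$
Q:=\{(y,p)\mid\|y\|\le\delta,\ \|p-p^*\|\le\delta\}.
$$

The next lemma attaches to each minimal linear dependence among the gradients a function of $p$ alone.

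**LEMMA 3.1.** *For all small $\delta>0$ there are $\sigma>0$ and finitely many pairs $(c^j,\varphi_j)$, occurring together with their negatives, such that $c^j:Q\to\mathbb R^r$ is continuous, $\varphi_j$ is a $C^k$ function of $p$, and the following hold on $Q$.*

(i) *Up to positive factors, the $c^j(y,p)$ are the elementary vectors of $\ker A(y,p)^T$. Each component of $c^j$ either vanishes identically or has constant sign and absolute value at least $\sigma$.*

(ii) *If $c_i^j\gamma_i(y,p)\le0$ for all $i$, then $\varphi_j(p)\le0$. If one of these inequalities is strict, then $\varphi_j(p)<0$.*

(iii) *For fixed $R$, if $|\gamma_i(y,p)|\le R\|v\|$ on the support of $c^j$, then*

$$
\varphi_j(p+v)=c^j(y,p)^T\big(\gamma(y,p)+D_p\gamma(y,p)v\big)+o_k(v).
$$

(iv) *We have $\|A^T\rho\|\ge\sigma\|\rho\|$ if the rows of $A$ in the support of $\rho$ are independent. The same holds if $\rho\ge0$ and its support contains the support of no nonnegative $c^j$.*

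*Proof.* By constant rank, the minimal dependent sets $J$ of rows of $A$ are the same at all points near $(0,p^*)$. Fix such a $J$ and $i_0\in J$. Lemma 2.6 gives a $C^k$ function

$$
\Theta(t,p)=t_{i_0}-\Psi(t_{J\setminus\{i_0\}},p),\quad t\in\mathbb R^J,\qquad\text{with}\qquad\Theta(\gamma_J(y,p),p)\equiv0.
$$

Define $c(y,p):=\nabla_t\Theta(\gamma_J(y,p),p)$, extended by zero outside $J$, and $\varphi(p):=-\Theta(0,p)$. Differentiating the identity gives

$$
A^Tc=0,\qquad D_p\gamma^Tc=-\nabla_p\Theta(\gamma_J,p).\tag{3.1}
$$

Since $c_{i_0}=1$ and $J$ is minimal, no component of $\nabla_t\Theta(0,p^*)$ is zero. These components keep their signs and stay away from zero on a convex neighborhood of $(0,p^*)$. For small $\delta$, the points $(\gamma_J(y,p),p)$ and $(0,p)$ with $(y,p)\in Q$ lie in its interior. Taking the pairs $\pm(c,\varphi)$ for all $J$ proves (i).

By the mean value theorem,

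$$
\varphi(p)=\Theta(\gamma_J,p)-\Theta(0,p)=\nabla_t\Theta(\tau\gamma_J,p)^T\gamma_J
$$

for some $\tau\in(0,1)$. This proves (ii). Expanding $\Theta$ at $(\gamma_J,p)$ and using (3.1) gives (iii).

In both cases of (iv), $A^T\rho\ne0$ for $\rho\ne0$; the second case uses Lemma 2.7. Compactness gives the uniform bound after decreasing $\sigma$. □

Let $\psi$ be $C^k$ near $Q$, with $\psi(y,p^*)>\psi(0,p^*)$ whenever $\|y\|=\delta$. For $K>0$ define

$$
e(p):=\min_{\|y\|\le\delta}\Big\{\psi(y,p)+K\sum_i\gamma_i(y,p)^+\Big\},\qquad Y(p):=\{y\mid\|y\|\le\delta,\ \gamma(y,p)\le0\}.
$$

**LEMMA 3.2.** (a) *The function $e-(K/\sigma)\sum_j\varphi_j^+$ is semiconcave near $p^*$.*

(b) *If $K>\max_Q\|\nabla_y\psi\|/\sigma$, then $e(p)=\min_{y\in Y(p)}\psi(y,p)$ for all $p$ near $p^*$ with $Y(p)\ne\emptyset$.*

*Proof.* By the assumption on $\psi$, there is $\delta'<\delta$ such that all minimizers have norm less than $\delta'$ when $p$ is near $p^*$. Fix such a $p$ and a minimizer $y$. Functions without arguments are evaluated at $(y,p)$, and all constants below are independent of $(y,p)$.

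Fermat's rule gives a vector

$$
\lambda\in\Pi:=\{\lambda'\in[0,K]^r\mid\nabla_y\psi+A^T\lambda'=0\}
$$

such that

$$
\lambda_i>0\Rightarrow\gamma_i\ge0,\qquad\lambda_i<K\Rightarrow\gamma_i\le0.\tag{3.2}
$$

In particular, $e(p)=\psi+\lambda^T\gamma$.

(a) Let $v$ be small and put $\tilde\gamma:=\gamma+D_p\gamma\,v$. The problems

$$
\min_w\Big\{\nabla_y\psi^Tw+K\sum_i(\tilde\gamma_i+A_iw)^+\Big\}\qquad\text{and}\qquad\max_{\lambda'\in\Pi}\lambda'^T\tilde\gamma
$$

are dual linear programs. Since $\Pi$ is nonempty and compact, both have solutions and their values agree. Fix a dual solution $\lambda'$. The primal solutions are the vectors $w$ satisfying

$$
\tilde\gamma_i+A_iw\ge0\ \text{ if }\lambda_i'>0,\qquad\tilde\gamma_i+A_iw\le0\ \text{ if }\lambda_i'<K.\tag{3.3}
$$

By Lemma 2.7, $\lambda'-\lambda=\sum_{j\in\mathcal J}\alpha_jc^j$, where $\alpha_j>0$ and each $c^j$ conforms to $\lambda'-\lambda$. Fix $j\in\mathcal J$. Conformity gives $\alpha_j\le K/\sigma$. If $c_i^j>0$ then $\lambda_i<K$, and if $c_i^j<0$ then $\lambda_i>0$. Thus (3.2) and Lemma 3.1(ii) yield

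$$
c_i^j\gamma_i\le0\ \ \forall i,\qquad\varphi_j(p)\le0.\tag{3.4}
$$

The vector $\lambda'-\alpha_jc^j$ lies componentwise between $\lambda$ and $\lambda'$, so it belongs to $\Pi$. Optimality of $\lambda'$ gives $(c^j)^T\tilde\gamma\ge0$. By (3.4), this says that

$$
\sum_i|c_i^j|\,|\gamma_i|\le(c^j)^TD_p\gamma\,v.
$$

Hence $|\gamma_i|=O(\|v\|)$ on the support of $c^j$, and Lemma 3.1(iii) gives

$$
(c^j)^T\tilde\gamma=\varphi_j(p+v)+o_k(v).\tag{3.5}
$$

We next show that (3.3) has a solution of norm $O(\|v\|)$. The point $w=0$ violates each inequality by at most $O(\|v\|)$. If $\lambda_i'=\lambda_i$, this follows from (3.2). Otherwise $i$ lies in the support of some $c^j$ with $j\in\mathcal J$, and $|\tilde\gamma_i|=O(\|v\|)$.

So (3.3) reads $\tilde Aw\ge\tilde b$, where $\tilde A$ has rows $\pm A_i$ and $\|\tilde b^+\|=O(\|v\|)$. By Carathéodory's theorem, its least-norm solution is $w=\tilde A^T\mu$ with $\mu\ge0$ supported on independent active rows. Lemma 3.1(iv) gives

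$$
\|w\|^2=\mu^T\tilde b\le\|\mu\|\,\|\tilde b^+\|\le\|w\|\,\|\tilde b^+\|/\sigma,
$$

so $\|w\|=O(\|v\|)$.

For small $v$ we may therefore use $y+w$ as a trial point for $e(p+v)$. Put $\zeta:=\nabla_p\psi+D_p\gamma^T\lambda$. Taylor expansion, duality, (3.4), and (3.5) give

$$
\begin{aligned}
e(p+v)&\le\psi+\nabla_p\psi^Tv+\lambda'^T\tilde\gamma+o_k(v)\\
&=e(p)+\zeta^Tv+\sum_{j\in\mathcal J}\alpha_j(c^j)^T\tilde\gamma+o_k(v)\\
&\le e(p)+\zeta^Tv+\frac K\sigma\sum_{j:\,\varphi_j(p)\le0}\varphi_j(p+v)^++o_k(v).
\end{aligned}
$$

Let $u:=e-(K/\sigma)\sum_j\varphi_j^+$. For the indices with $\varphi_j(p)>0$, use $\varphi_j(p+v)^+\ge\varphi_j(p)+\nabla\varphi_j(p)^Tv+o_k(v)$. We obtain

$$
u(p+v)\le u(p)+\Big(\zeta-\frac K\sigma\sum_{j:\,\varphi_j(p)>0}\nabla\varphi_j(p)\Big)^Tv+o_k(v),
$$

which proves (a).

(b) Starting from $\lambda$, repeatedly subtract the largest multiple of a nonnegative $c^j$ that leaves the vector nonnegative. Each nontrivial step reduces the support. We end with $\rho\ge0$ as in the second case of Lemma 3.1(iv), and $A^T\rho=-\nabla_y\psi$. Hence $\|\rho\|<K$.

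Suppose that $\gamma_{i_0}>0$ for some $i_0$. Then $\lambda_{i_0}=K>\rho_{i_0}$, so one of the subtracted vectors has $c_{i_0}^j>0$. Its support lies in that of $\lambda$, where $\gamma_i\ge0$. Lemma 3.1(ii), applied to $(-c^j,-\varphi_j)$, gives $\varphi_j(p)>0$. The same lemma, applied to $(c^j,\varphi_j)$ at a point of $Y(p)$, gives $\varphi_j(p)\le0$. This contradiction shows that $y\in Y(p)$, and (b) follows. □

Since $\varphi^++(-\varphi)^+=|\varphi|$, part (a) says that $e$ has the form (1.1).

### 3.2. The value function of the MPEC

**LEMMA 3.3.** *Let the piecewise RCR regularity hold at $x^*\in\mathcal O(p^*)$. There are a neighborhood $U$ of $x^*$ and finitely many functions $e_E$ of the form (1.1) with the following properties for $p$ near $p^*$.*

(a) *If $\mathcal O(p)\cap U\ne\emptyset$, then $\mathcal V(p)=e_E(p)$ for some $E$.*

(b) *If the MPEC-NNAMCQ holds at $x^*$, then $\mathcal V(p)\le e_E(p)$ for every $E$, with equality at $p^*$.*

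(c) *If the MPEC-LICQ holds at $x^*$, then every $e_E$ is semiconcave.*

*Proof.* Let $E$ range over the minimal admissible sets. Choose $E'\subseteq E$ whose gradients form a basis for the span of those of $E$ at $(x^*,p^*)$. By constant rank they remain a basis nearby. Parametrize the solutions of $F_{E'}(x,p)=0$ near $(x^*,p^*)$ by a $C^k$ map $x=X(y,p)$ with $X(0,p^*)=x^*$. By Lemma 2.6, $F_E(X(y,p),p)$ does not depend on $y$. Set

$$
\gamma_i(y,p):=-F_i(X(y,p),p),\qquad i\in I^*\setminus E.
$$

For $S\subseteq I^*\setminus E$, the rank of $\{\nabla_y\gamma_i\}_{i\in S}$ equals the rank of $\{\nabla_xF_i\}_{i\in E\cup S}$ minus $|E'|$. It is therefore constant, and section 3.1 applies.

Take $\delta$ so small that $F_i(X(y,p),p)>0$ on $Q$ for $i\notin I^*$, and that the estimate of Lemma 2.5 is valid at these points if the MPEC-NNAMCQ holds. Put

$$
\psi(y,p):=f(X(y,p),p)+\theta(y),
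$$

where $\theta\ge0$ is smooth, vanishes for $\|y\|\le\delta/2$, and is large for $\|y\|=\delta$. Let $e_E$ be the function of Lemma 3.2, with $K$ large.

(a) Let $x\in\mathcal O(p)$, with $(x,p)$ close to $(x^*,p^*)$. Then $F_E(x,p)=0$ for some $E$, and $x=X(y,p)$ with $y\in Y(p)$ and $\theta(y)=0$. It follows that $F_E(X(\cdot,p),p)\equiv0$, so $X(\cdot,p)$ maps $Y(p)$ into $\mathcal X(p)$. Hence $\min_{Y(p)}\psi(\cdot,p)=\mathcal V(p)$, and Lemma 3.2(b) applies.

(b) By (2.3), $E'=E$. Thus $\operatorname{dist}(F(X(y,p),p),\Lambda)\le\sum_i\gamma_i(y,p)^+$. Lemma 2.5 gives

$$
\mathcal V(p)\le f(X(y,p),p)+L\kappa\sum_i\gamma_i(y,p)^+\qquad\text{on }Q,
$$

where $L$ is a Lipschitz constant of $f$ on a sufficiently large ball. For $K\ge L\kappa$ we get $\mathcal V\le e_E$. Also $e_E(p^*)\le\psi(0,p^*)=\mathcal V(p^*)$.

(c) The gradients $\nabla_y\gamma_i$ are independent, so there are no functions $\varphi_j$. □

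**THEOREM 3.4.** *Assume that restricted inf-compactness holds around $p^*$ and that the piecewise RCR regularity holds at each $x^*\in\mathcal O(p^*)$.*

(i) *For some $\alpha>\mathcal V(p^*)$, the function $\min(\mathcal V,\alpha)$ is, near $p^*$, a lower semicontinuous selection of finitely many semiconcave functions.*

(ii) *If the MPEC-NNAMCQ also holds at each $x^*\in\mathcal O(p^*)$, then near $p^*$*

$$
\mathcal V=u+|\varphi_1|+\dots+|\varphi_N|,
$$

*with $u$ semiconcave and $\varphi_1,\dots,\varphi_N$ of class $C^k$.*

(iii) *If the MPEC-LICQ holds at each $x^*\in\mathcal O(p^*)$, then $\mathcal V$ is semiconcave near $p^*$.*

*Proof.* Cover the compact set $\mathcal O(p^*)\cap\Omega$ by finitely many open neighborhoods from Lemma 3.3. Let $e_1,\dots,e_s$ be all the associated functions.

If $p^\nu\to p^*$, $\limsup\mathcal V(p^\nu)\le\mathcal V(p^*)$, and $x^\nu\in\mathcal O(p^\nu)\cap\Omega$, then every cluster point of $\{x^\nu\}$ lies in $\mathcal O(p^*)\cap\Omega$. Consequently there is $\alpha\in(\mathcal V(p^*),\mathcal V(p^*)+\epsilon_0)$ such that every $p$ near $p^*$ with $\mathcal V(p)<\alpha$ has a solution in one of the chosen neighborhoods. By Lemma 3.3(a), for $p$ near $p^*$,

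$$
\mathcal V(p)<\alpha\ \Longrightarrow\ \mathcal V(p)\in\{e_1(p),\dots,e_s(p)\}.\tag{3.6}
$$

A function $u+\sum_i|\varphi_i|$ is a selection of the semiconcave functions $u+\sum_i\pm\varphi_i$. The sublevel sets of $\mathcal V$ at levels below $\alpha$ are closed near $p^*$, because solutions can be taken in $\Omega$. This proves (i).

Under the MPEC-NNAMCQ, Lemma 3.3(b) gives $\mathcal V\le\min_je_j<\alpha$ near $p^*$. By (3.6), $\mathcal V=\min_je_j$. Write $e_j=u_j+M_j$, where $u_j$ is semiconcave and $M_j$ is a finite sum of absolute values of $C^k$ functions. Then

$$
\mathcal V=\min_j\Big(u_j-\sum_{l\ne j}M_l\Big)+\sum_lM_l,
$$

and the first term is semiconcave. This proves (ii). Part (iii) follows from $\mathcal V=\min_je_j$ and Lemma 3.3(c). □

Theorem 3.4 and Proposition 2.2 give the following result.

**COROLLARY 3.5.** *Assume that restricted inf-compactness holds around $p^*$, that the piecewise RCR regularity holds at each $x^*\in\mathcal O(p^*)$, and that $\mathcal V$ is continuous near $p^*$. Then $\mathcal V$ is Lipschitzian and semismooth near $p^*$, and it is DC near $p^*$ if $k\ge2$. The continuity assumption is satisfied when the MPEC-NNAMCQ holds at each $x^*\in\mathcal O(p^*)$.*

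For $k=1$, this strengthens the directional differentiability assertion of [8, Theorem 3.11] and weakens its hypotheses.

*Remark 3.6.* Up to constant factors, the $\varphi_i$ are computed from the constraints alone, near finitely many solutions. For linear constraints $Bx\le b(p)$, they are the functions $c^Tb(p)$, where $c$ is an elementary vector of $\ker B^T$ supported on active rows.

*Remark 3.7.* Suppose that $(\mathrm{MPEC}_p)$ is the lower level of a bilevel program. Under the assumptions of Theorem 3.4(ii), the constraint $f(x,p)\le\mathcal V(p)$ is locally a finite disjunction of the inequalities $f(x,p)-u(p)-\sum_i\pm\varphi_i(p)\le0$. For $k\ge2$, each left-hand side becomes locally convex after adding a multiple of the squared norm.

## 4. Necessity of the constraint qualifications

In this section $k=2$, and the constraints and a point $x^*\in\mathcal X(p^*)$ are fixed. We also perturb the right-hand sides, setting

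$$
\mathcal V_f(q):=\inf\{f(x,p)\mid F(x,p)-b\in\Lambda\},\qquad q=(p,b),\quad q^*=(p^*,0).
$$

Some such perturbation is needed for a converse, since a fixed compact feasible set gives a semiconcave value function without any constraint qualification.

We call $f$ a *test objective* if it is $C^2$, restricted inf-compactness holds for this problem around $q^*$, and $x^*$ is the unique solution at $q^*$.

We shall use the function

$$
\beta(t):=\int_0^t\Big(2+\frac{\sin\log s}{\log s}\Big)ds,\qquad t\ge0.\tag{4.1}
$$

It is $C^1$ on $[0,\infty)$ and smooth on $(0,\infty)$, with $1\le\beta'\le3$ and $t\beta''(t)\to0$ as $t\downarrow0$. Hence $x\mapsto\beta(\|x\|^2)$ is $C^2$. Evaluating at $\log t=-(j+\frac12)\pi$ shows that $\beta'$ has infinite variation on every interval $[0,t_0]$.

**LEMMA 4.1.** *If $\mathcal V_f$ is DC near $q^*$ for both test objectives $f=\|x-x^*\|^2$ and $f=\beta(\|x-x^*\|^2)$, then the MPEC-NNAMCQ holds at $x^*$.*

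*Proof.* Put $F^*:=F(x^*,p^*)$. Suppose that a unit vector $\lambda\in\mathcal N_\Lambda(F^*)$ satisfies $D_xF(x^*,p^*)^T\lambda=0$.

There are points $\bar z\in\Lambda$ arbitrarily close to $F^*$ such that $\lambda^T(z-\bar z)\le0$ for all $z\in\Lambda$ near $\bar z$. Indeed, in each biactive pair where $\lambda$ has a positive component, the other component of $\lambda$ is zero, and we increase that coordinate of $F^*$ slightly.

Let $b(\tau):=F^*-\bar z-\tau\lambda$, with $\bar z$ chosen so that both value functions are DC near $(p^*,b(0))$. Along the line $(p^*,b(\tau))$ they equal $R(\tau)$ and $\beta(R(\tau))$, where $R(\tau)$ is the squared distance from $x^*$ to the feasible set. Note that $R(0)=0$.

If $\tau>0$ is small and $x$ is feasible and near $x^*$, then

$$
0\ge\lambda^T\big(F(x,p^*)-b(\tau)-\bar z\big)=\tau+\lambda^T(F(x,p^*)-F^*)\ge\tau-M\|x-x^*\|^2
$$

for a constant $M>0$. Thus $R(\tau)\ge\tau/M$ for small $\tau>0$.

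The right derivative of a DC function of one variable is right-continuous and locally of bounded variation. Hence $R_+'\ge1/(2M)$ on some interval $[0,\tau_0]$, and $\beta'\circ R=(\beta\circ R)_+'/R_+'$ has bounded variation there. Since $R$ is continuous and strictly increasing on this interval, $\beta'$ has bounded variation on $[0,R(\tau_0)]$. This is a contradiction. □

When the rank is not constant, a well of radius $r$ and depth of order $r^2$ in the objective can affect the value function only on a parameter interval of length of order $r^2$. The next proof places arbitrarily many such intervals on one line.

**LEMMA 4.2.** *If the MPEC-NNAMCQ holds at $x^*$ and the piecewise RCR regularity fails there, then $\mathcal V_f$ is not DC near $q^*$ for some test objective $f$.*

*Proof. Step 1: coordinates.* The gradients of some admissible set have larger rank along a sequence converging to $(x^*,p^*)$ than at the limit. Choose a minimal admissible subset $E$. By (2.3), it can be extended to a basis of this family at the points of the sequence, and along a subsequence the basis is the same. This basis is dependent at $(x^*,p^*)$.

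Adding its elements to $E$ one at a time, we find admissible sets $B'$ and $B=B'\cup\{i_0\}$ with the following properties. The gradients of $B'$ are independent at $(x^*,p^*)$. Those of $B$ are dependent there but independent at points arbitrarily close by.

Complete $s=F_{B'}(x,p)$ to local $C^2$ coordinates $(s,y,p)$ in which $(x^*,p^*)$ becomes $z^*=(0,0,p^*)$. Write $F_{i_0}=\gamma(s,y,p)$. Then $\gamma(z^*)=0$ and $\nabla_y\gamma(z^*)=0$, while $\nabla_y\gamma\ne0$ at points arbitrarily close to $z^*$. Let $M\ge1$ bound the norms of the first and second derivatives of $\gamma$ near $z^*$. We distinguish two cases.

- *Case A:* $\nabla_y\gamma(0,y,p^*)\ne0$ for some $y$ arbitrarily close to $0$. The *starting points* below are these points $(0,y,p^*)$.
- *Case B:* $\nabla_y\gamma(0,y,p^*)=0$ for all small $y$. Then $\|\nabla_y\gamma(s,y,p)\|\le M\|(s,p-p^*)\|$ near $z^*$. The starting points are all points with $\nabla_y\gamma\ne0$.

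Define $S(x,q):=\sum_{i\in B}(F_i(x,p)-b_i)$. If $x$ is feasible for $q$, all summands are nonnegative. Within the coordinate neighborhood we then have

$$
S(x,q)=\|s-b_{B'}\|_1+|\gamma(s,y,p)-b_{i_0}|.\tag{4.2}
$$

*Step 2: a block of order $N$.* Take a starting point $(\bar s,y^0,\bar p)$ close to $z^*$ and put $\Gamma(y):=\gamma(\bar s,y,\bar p)$. For $l=0,\dots,N$ define

$$
y^{l+1}:=y^l+\frac{\nabla\Gamma(y^l)}{2M},\quad\sigma_l:=\|\nabla\Gamma(y^l)\|,\quad t_l:=\Gamma(y^l),\quad\tau_l:=\frac{\sigma_l^2}{16M},\quad r_l:=\frac{\sigma_l}{64M}.
$$

The bound on the second derivatives gives

$$
0<\tfrac12\sigma_l\le\sigma_{l+1}\le\tfrac32\sigma_l,\qquad t_{l+1}-t_l\ge\frac{3\sigma_l^2}{8M}>\tau_l+\tau_{l+1}.
$$

So the intervals $T_l:=[t_l-\tau_l,t_l+\tau_l]$ are disjoint. For fixed $N$, all of $y^l,t_l,\tau_l,r_l$ tend to zero as the starting point tends to $z^*$. We assume $r_l\le1$.

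Let $U_l$ be the closed coordinate ball of radius $r_l$ around $z^l:=(\bar s,y^l,\bar p)$. On $U_l$,

$$
|\Gamma(y)-t_l|\le\sigma_lr_l+\tfrac12Mr_l^2\le\tau_l/2,\tag{4.3}
$$

so these balls are disjoint. Define a line $q(t)$ by

$$
p=\bar p,\qquad b_{B'}=\bar s,\qquad b_{i_0}=t,\qquad b_i=\min\{0,\min_lF_i(z^l)\}\quad(i\notin B).
$$

Since $B$ is admissible, $z^l$ represents a feasible point for $q(t_l)$. The segments $q(T_l)$ approach $q^*$ as the starting point approaches $z^*$.

Suppose that $x$ is feasible for $q(t)$, that $(x,\bar p)\in U_l$, and that $t\notin\operatorname{int}T_l$. By (4.2) and (4.3),

$$
S(x,q(t))\ge\frac{|\Gamma(y)-t|}{M}\ge\frac{\tau_l}{2M}\ge2r_l^2.\tag{4.4}
$$

After discarding at most one index $l$, we also have

$$
S(x,q^*)\ge2r_l^2\quad\text{whenever $x$ is feasible for $q^*$ and }(x,p^*)\in U_l.\tag{4.5}
$$

In Case A, discard the index with $0\in T_l$, if there is one, and repeat the estimate (4.4) with $t=0$. In Case B we have $\|(\bar s,\bar p-p^*)\|\ge64r_l$. Every point $(s,y,p^*)\in U_l$ then has $\|s\|\ge63r_l$, and (4.2) gives (4.5).

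By (4.5), no retained ball contains $z^*$. By compactness, there is a neighborhood $\mathcal U_N$ of $q^*$ such that

$$
S(x,q)\ge r_l^2\quad\text{whenever }q\in\mathcal U_N,\ x\text{ is feasible for }q,\text{ and }(x,p)\in U_l.\tag{4.6}
$$

Assign to $U_l$ the *depth* $d_l:=r_l^2/\sqrt N$.

*Step 3: the objective.* Choose blocks of order $N=1,2,\dots$ successively. Take each starting point so close to $z^*$ that:

- the balls of block $N$ lie within $1/N$ of $z^*$ and miss all earlier balls;
- its segments $q(T_l)$ lie within $1/N$ of $q^*$ and in $\mathcal U_1\cap\dots\cap\mathcal U_{N-1}$;
- its depths are at most half of every depth in earlier blocks.

Let $\chi$ be smooth and supported in the open unit ball, with $0\le\chi\le1=\chi(0)$. Let $a$ be the sum, over all retained balls of all blocks, of the functions $d_l\,\chi((\cdot-z^l)/r_l)$. Their supports are disjoint, and in block $N$ their $C^2$ norms are $O(N^{-1/2})$. So the series converges in $C^2$, and $a$ extends by zero to a $C^2$ function of $(x,p)$.

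The centers of the balls together with $z^*$ form a compact set. Let $\theta(x,p)\ge0$ be a smooth function that vanishes exactly on this set and tends to infinity at infinity. Define

$$
f:=\sum_{i\in B}F_i-a+\theta,\qquad W(q):=\mathcal V_f(q)-\sum_{i\in B}b_i.
$$

Then $W(q)$ is the infimum of $S-a+\theta$ over the feasible set for $q$. Restricted inf-compactness holds because $S\ge0$ on that set, $a$ is bounded, and $\theta$ is coercive. By (4.5), at $q^*$ the function $S-a+\theta$ vanishes at $x^*$ and is positive at every other feasible point. Thus $f$ is a test objective.

*Step 4: failure of the DC property.* Fix a retained index $l$ in block $N$. Evaluating at $z^l$ gives $W(q(t_l))\le-d_l$.

Now let $x$ be feasible for $q(t_l\pm\tau_l)$. If $(x,\bar p)$ lies in a ball of block $N$ or of an earlier block, then $S\ge a$ by (4.4) or (4.6). Otherwise $a\le d_l/2$. Hence $W(q(t_l\pm\tau_l))\ge-d_l/2$.

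Suppose that $W=W_1-W_2$ near $q^*$, with $W_1,W_2$ finite and convex. Since $r_l^2/\tau_l=1/(256M)$, summing over the at least $N$ retained indices of block $N$ gives, for large $N$,

$$
\sum_l\frac{W(q(t_l+\tau_l))-2W(q(t_l))+W(q(t_l-\tau_l))}{\tau_l}\ge\sum_l\frac{d_l}{\tau_l}\ge\frac{\sqrt N}{256M}.
$$

The left-hand side is at most the same sum for $W_1$. The slopes of $W_1(q(\cdot))$ are nondecreasing and the $T_l$ are disjoint, so that sum is at most twice a Lipschitz constant of $W_1$ near $q^*$. Letting $N\to\infty$ gives a contradiction. Since $\mathcal V_f-W$ is linear, $\mathcal V_f$ is not DC near $q^*$. □

**THEOREM 4.3.** *Let $g,h,G,H$ be $C^2$ and $x^*\in\mathcal X(p^*)$. The following are equivalent.*

(i) *The piecewise RCR regularity and the MPEC-NNAMCQ hold at $x^*$.*

(ii) *For every test objective $f$, the function $\mathcal V_f$ has the form (1.1) near $(p^*,0)$, with $k=2$.*

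(iii) *For every test objective $f$, the function $\mathcal V_f$ is DC near $(p^*,0)$.*

*For an NLP, condition* (i) *is the RCR regularity together with the MFCQ.*

*Proof.* Adding the parameter $b$ does not affect either condition in (i). Thus Theorem 3.4(ii) gives (i)⇒(ii). The implication (ii)⇒(iii) was noted in section 2.1. Lemmas 4.1 and 4.2 give (iii)⇒(i). □

*Example 4.4.* With $\beta$ from (4.1), consider

$$
\min_x\ \tfrac14\beta(x_1^2)+x_2\quad\text{s.t.}\quad x_1^2-p-x_2\le0,\quad p-x_1^2-x_2\le0.
$$

The MFCQ holds everywhere, but the rank of the two constraint gradients drops at $x_1=0$. Since $0<\beta'/4<1$,

$$
\mathcal V(p)=\min_{t\ge0}\{\beta(t)/4+|t-p|\}=\begin{cases}\beta(p)/4,&p\ge0,\\-p,&p<0.\end{cases}
$$

This function is directionally differentiable everywhere, but it is not DC near $0$.

## 5. Which functions are value functions

We now show that the descriptions in Theorem 3.4 are exact. The tool is a smooth exact penalty for an arbitrary compact set, obtained by adding variables.

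**LEMMA 5.1.** *Let $\mathcal A\subset\mathbb R^l$ be nonempty and compact, and let $n:=3(k+1)l$. There are a bounded $C^k$ map $a:\mathbb R^n\to\mathbb R^l$ and a coercive $C^k$ function $\varrho:\mathbb R^n\to[0,\infty)$ such that*

$$
\operatorname{dist}(a(y),\mathcal A)\le\varrho(y)\quad\forall y,\qquad a(\varrho^{-1}(0))=\mathcal A.
$$

*Proof.* We may assume that $\mathcal A\subseteq[0,1]^l$. Let $D:=5^{k+1}$. The closed $D$-adic subcubes of $[0,1]^l$ that meet $\mathcal A$ form a tree. A node $\nu$ of depth $j$ has side $D^{-j}$ and at most $D^l\le2^n$ children. Choose $a_\nu\in\mathcal A\cap\nu$.

Assign to each node of depth $j$ a cube $Q_\nu\subset\mathbb R^n$ of side $5^{-j}$ as follows. The root receives $[0,1]^n$. The children of $\nu$ receive distinct cubes among the $2^n$ products of second or fourth fifths of the edges of $Q_\nu$.

By scaling one fixed function, choose smooth $\chi_\nu:\mathbb R^n\to[0,1]$ equal to $1$ on $Q_\nu$ and supported in the open concentric cube of twice the side. At each depth these supports are disjoint, and each lies in the cube of the parent. Define

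$$
a:=a_{\rm root}+\sum_{\nu\ne{\rm root}}(a_\nu-a_{{\rm parent}(\nu)})\chi_\nu,\qquad
\varrho:=\theta+\sqrt l\sum_{j\ge0}D^{-j}\Big(1-\sum_{{\rm depth}(\nu)=j+2}\chi_\nu\Big),
$$

where $\theta\ge0$ is smooth, coercive, and zero on $[0,1]^n$. In both series, the terms of level $j$ together have $C^k$ norm $O(D^{-j}5^{kj})=O(5^{-j})$. So $a$ and $\varrho$ are $C^k$, and $a$ is bounded.

If $y\notin[0,1]^n$, then $a(y)=a_{\rm root}\in\mathcal A$. If $y$ lies in a cube $Q_\nu$ of depth $j$ but in no cube of a child, then $\|a(y)-a_\nu\|\le\sqrt l\,D^{-j}\le\varrho(y)$. If $y$ lies in all cubes of an infinite branch, then $\varrho(y)=0$ and $a(y)=\lim a_\nu\in\mathcal A$. Every point of $\mathcal A$ is the limit along such a branch. □

If $\Phi$ is locally Lipschitzian and $P$ is a closed ball, the lemma gives, for all large $K$,

$$
\min_{y\in\mathbb R^n}\{\Phi(a(y),p)+K\varrho(y)\}=\min_{\alpha\in\mathcal A}\Phi(\alpha,p)\qquad\forall p\in P.\tag{5.1}
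$$

Say that a real-valued function $W$ is *realized under* a condition if it agrees near $p^*$ with the value function of some $(\mathrm{MPEC}_p)$ that has $C^k$ data, satisfies restricted inf-compactness around $p^*$, and satisfies the condition at each point of $\mathcal O(p^*)$. The numbers of variables and constraints are not prescribed.

**THEOREM 5.2.** *Let $1\le k<\infty$, and let $W$ be real-valued near $p^*$. All properties below are understood near $p^*$.*

(i) *$W$ is realized under the MPEC-LICQ if and only if it is semiconcave.*

(ii) *$W$ is realized under the piecewise RCR regularity and the MPEC-NNAMCQ if and only if it is the sum of a semiconcave function and a maximum of finitely many $C^k$ functions.*

(iii) *$W$ is realized under the MPEC-NNAMCQ if and only if it is Lipschitzian.*

(iv) *Every lower semicontinuous selection of finitely many semiconcave functions is realized under the piecewise RCR regularity. A continuous $W$ is realized under this condition only if it is such a selection.*

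*In each case the realizing program can be taken to be an NLP.*

*Proof.* The "only if" parts of (i), (ii), and (iv) follow from Theorem 3.4, since $\sum_i|\varphi_i|$ is the maximum of the functions $\sum_i\pm\varphi_i$. That of (iii) is the known Lipschitz continuity of $\mathcal V$ under the MPEC-NNAMCQ and restricted inf-compactness; see [8, Corollary 4.8].

For the constructions, let $P$ be a small closed ball around $p^*$. Each program below has feasible sublevel sets that are bounded uniformly in $p\in P$, so it satisfies restricted inf-compactness.

(i) For semiconcave $u$, combine (2.1) and (5.1). This gives a $C^k$ function $f_u$, coercive in $y$, with $u(p)=\min_yf_u(y,p)$ on $P$. There are no constraints.

(ii) The function $u+\max_j\psi_j$ is the value function of

$$
\min_{y,z}\ f_u(y,p)+z\quad\text{s.t.}\quad\psi_j(p)-z\le0\quad\forall j.
$$

The constraint gradients in $(y,z)$ are constant, and increasing $z$ verifies the MFCQ.

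(iii) Let $L>0$ be a Lipschitz constant of $W$ on $P$ for the maximum norm. Let $\mathcal A$ be the graph of $W$ over $P$. Then

$$
W(p)=\min_{(\pi,t)\in\mathcal A}\{t+L\|p-\pi\|_\infty\}\qquad\forall p\in P.
$$

Write $a(y)=(\pi(y),t(y))$. By (5.1), $W$ agrees on $P$ with the value function of

$$
\min_{y,z}\ t(y)+Lz+K\varrho(y)\quad\text{s.t.}\quad\pm(p_i-\pi_i(y))-z\le0,\quad i=1,\dots,n_2.
$$

Again, increasing $z$ verifies the MFCQ.

(iv) Let $W$ be a lower semicontinuous selection of semiconcave functions $u_1,\dots,u_N$. The sets $P_j:=\{p\in P\mid W(p)\le u_j(p)\}$ are closed, and $W(p)=\min\{u_j(p)\mid p\in P_j\}$ on $P$.

Choose smooth functions $\eta_j\ge0$ with zero set $P_j$. Choose smooth functions $\chi_j$ on $\mathbb R$ equal to $1$ near $j$ and to $0$ near the other integers. Then $W$ agrees on $P$ with the value function of

$$
\min_{y,z}\ \sum_j\chi_j(z)f_{u_j}(y,p)\quad\text{s.t.}\quad\prod_{j=1}^N(z-j)=0,\quad\sum_j\chi_j(z)\eta_j(p)\le0.
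$$

Near each feasible point, the gradient in $(y,z)$ of the equality is nonzero and that of the inequality is identically zero. So the RCR regularity holds. □

Since the realizing programs are NLPs, Theorem 5.2 is unchanged if the piecewise RCR regularity is replaced by the MPEC-RCR regularity. With $k=1$, part (ii) therefore describes exactly the value functions covered by [8, Theorem 3.11]. Part (iii) shows that, when the number of variables is unrestricted, no condition implied by the MFCQ and no finite amount of smoothness can give more than Lipschitz continuity. We do not claim such realizations for $C^\infty$ data or for a fixed number of variables.

*Example 5.3.* Let $k\ge2$ and $W(p)=|p|^{3/2}$ on $\mathbb R$. Near $0$, this convex $C^1$ function is realized under the MFCQ, but not under the piecewise RCR regularity. Indeed, suppose that it were a selection of finitely many semiconcave functions. Every interval near $0$ would then contain a subinterval on which $W$ equals one of them. This would bound $W''$ from above on a punctured neighborhood of $0$, which is false.

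## REFERENCES

[1] K. Bai and J. J. Ye, *Directional derivative of the value function for parametric set-constrained optimization problems*, preprint, arXiv:2311.03604, 2023.

[2] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, *Geometric and computational hardness of bilevel programming*, preprint, 2024.

[3] J. Bolte, E. Pauwels, and C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, preprint, arXiv:2603.26503, 2026.

[4] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[5] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986), pp. 251–264.

[6] J. Gauvin and J. W. Tolle, *Differential stability in nonlinear programming*, SIAM J. Control Optim., 15 (1977), pp. 294–311.

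[7] L. Guo, G.-H. Lin, and J. J. Ye, *Stability analysis for parametric mathematical programs with geometric constraints and its applications*, SIAM J. Optim., 22 (2012), pp. 1151–1176.

[8] L. Guo, G.-H. Lin, J. J. Ye, and J. Zhang, *Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 1206–1237.

[9] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Program. Stud., 21 (1984), pp. 110–126.

[10] S. Lu, *Implications of the constant rank constraint qualification*, Math. Program., 126 (2011), pp. 365–392.

[11] S. Lu, *Relation between the constant rank and the relaxed constant rank constraint qualifications*, Optimization, 61 (2012), pp. 555–566.

[12] R. Mifflin, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim., 15 (1977), pp. 959–972.

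[13] L. Minchenko and S. Stakhovski, *Parametric nonlinear programming problems under the relaxed constant rank condition*, SIAM J. Optim., 21 (2011), pp. 314–332.

[14] M. Nouiehed, J.-S. Pang, and M. Razaviyayn, *On the pervasiveness of difference-convexity in optimization and statistics*, Math. Program., 174 (2019), pp. 195–222.

[15] D. Ralph and S. Dempe, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Program., 70 (1995), pp. 159–172.

[16] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, 1969, pp. 104–127.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math., 289 (1989).

[19] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

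[20] J. J. Ye, X. Yuan, S. Zeng, and J. Zhang, *Difference of convex algorithms for bilevel programs with applications in hyperparameter selection*, Math. Program., 198 (2023), pp. 1583–1616.

[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
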